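# Plain SGD learns juntas from logarithmically many examples in wide heavy-tailed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fully connected two-layer ReLU neural networks (NNs) on $d$ Boolean inputs, with all parameters trained by stochastic gradient descent (SGD) at one constant step size. We initialize the input weights from an $\alpha$-stable distribution and show that SGD then learns every function of $k$ coordinates with $O(\log d)$ mistakes, on any sequence of inputs. No regularization, gradient truncation or layerwise schedule is used. The dependence on $d$ is optimal, whereas Gaussian initialization requires $\Omega(d)$ examples. The result holds for $\alpha<\min(1,2/k)$ and at every width above $d^{\omega}$, where $\omega>2k/(2-\alpha k)$. Polylogarithmic bounds hold for DNF formulas and under label noise. For training that stays within distance $d^{o(1)}$ of its starting point, we prove that the width exponent is sharp, and that no initialization of comparable scale succeeds below width $d^{k-o(1)}$. This establishes the small-sample end of the data–width frontier for sparse parities studied by Edelman et al. (2023).

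## 1 Introduction

A learning algorithm is attribute-efficient if the number of examples it needs grows only polylogarithmically with the number of irrelevant inputs. The standard example is Winnow (Littlestone, 1988). The corresponding question for NNs has been approached from three directions: i) lower bounds for fully connected networks, based on symmetry (Ng, 2004; Li et al., 2021; Warmuth et al., 2021); ii) upper bounds for sparsely connected linear networks (Vaškevičius et al., 2019; Amid and Warmuth, 2020); iii) analyses of feature learning on sparse parities and juntas, that is, functions of $k$ out of $d$ inputs (Barak et al., 2022; Abbe et al., 2023; Edelman et al., 2023). An exponential gap remains in iii). For fixed $k$ a junta can be learned from $O(\log d)$ examples, but the guarantees known to us for unmodified gradient descent on ReLU networks need at least order $d$, even for uniform inputs. Edelman et al. (2023) showed that width can be traded for data. They suggested that a sparsely initialized network of width $\widetilde O(d^k)$ should learn parities from few examples, given a suitable regularizer and training scheme, and they left this open.

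To see the obstacle, let $w_{j,t}$ be the input weights of the $j$-th hidden unit after $t$ steps on the inputs $x_0,\dots,x_{t-1}$. By the chain rule,
$$
w_{j,t}=w_{j,0}+\sum_{i<t}\lambda_{j,i}\,x_i ,\tag{1}
$$
where the scalars $\lambda_{j,i}$ depend on the inputs only through the products $\langle w_{j',0},x_{i'}\rangle$ and $\langle x_{i'},x_{i''}\rangle$. If the initial weights are independent and identically distributed (iid) centered Gaussians, and are independent of the other parameters, then rotating all inputs does not change the law of the predictions. Such an algorithm needs $\Omega(d)$ examples to learn one coordinate of a vector in $\{-1,1\}^d$, at any width (Warmuth et al., 2021).

Compare this with the sparsely connected predictor $\sum_l a_lb_lx_l$. If $\eta$ is the step size and $-r$ is the derivative of the loss, one step gives
$$
a_l+b_l\ \longleftarrow\ (1+\eta\, r\,x_l)(a_l+b_l).
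$$
This is a multiplicative update, as in Winnow. It works because each unit is tied to a fixed feature. A fully connected unit has no such tie, and as it grows the sum in (1) tends to overwrite its initial feature.

In this paper we show that heavy-tailed initial weights can supply the tie. We work in the following setting: i) the NN is a fully connected two-layer ReLU network; ii) all weights and biases are trained together, by SGD with one constant step size; iii) the input weights are initially iid symmetric $\alpha$-stable, and each bias is set so that the largest response of its unit equals one; iv) the inputs are arbitrary, and may be chosen by an adversary who sees the weights.

In this setting we prove that SGD makes $O(s^4\log d)$ mistakes on every decision tree with $s$ leaves and fixed depth $k$, provided that the width is at least $d^\omega$ with $\omega(2-\alpha k)>2k$. In particular it learns $k$-juntas to error $\varepsilon$ from $O(\log d/\varepsilon)$ examples under every input distribution, which is optimal in $d$ and $\varepsilon$. The mechanism is the following. A unit with $k$ weights of size $H$ is switched off outside a subcube, and it stays so until it has grown by a factor of order $H$. Such units have frequency of order $d^{-k}H^{-\alpha k}$, and each can absorb a squared norm of order $H^2$. When $\alpha k<2$ their total capacity is unbounded, so SGD runs out of mistakes before it can overwrite them.

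Section 2 collects preliminaries, and Section 3 defines the network and its training. Section 4 gives the mistake bounds and the matching bounds on the width. Section 5 compares them with earlier work, Section 6 describes possible applications, and Section 7 concludes. The Supplementary Material (SM) proves three lemmas (SM A), the result for noisy labels (SM B) and the lower bounds (SM C).

## 2 Stable distributions and Boolean targets

Fix $\alpha\in(0,1)$, and let $S$ be a symmetric $\alpha$-stable random variable, so that $\mathbb E[e^{\mathrm itS}]=e^{-|t|^\alpha}$. It has a positive density, and $t^\alpha\Pr[S>t]$ has a positive finite limit as $t\to\infty$ (Samorodnitsky and Taqqu, 1994, Property 1.2.15). Hence there are $K_0,K_1>0$, depending only on $\alpha$, such that
$$
\Pr[S\ge t]\ge K_0t^{-\alpha}\quad(t\ge1),\qquad \Pr[|S|>t]\le K_1t^{-\alpha}\quad(t>0).\tag{2}
$$
A consequence, proved in SM A.1, is that for iid copies $S_1,S_2,\dots$ of $S$,
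$$
p_\alpha:=\inf_{d\ge1}\ \Pr\Big[d^{-1/\alpha}\sum_{l=1}^{2d}|S_l|\le\tfrac12\Big]>0.\tag{3}
$$

A *term* of length at most $k$ is a subset of $\{-1,1\}^d$ obtained by fixing at most $k$ coordinates. A function $h:\{-1,1\}^d\to\{-1,1\}$ has an *$(s,k)$-cover* if the cube is a union of at most $s$ such terms, on each of which $h$ is constant. A decision tree of depth $k$ with $s$ leaves has an $(s,k)$-cover. Every $k$-junta has a $(2^k,k)$-cover, and so in particular does every parity $\chi_J(x)=\prod_{l\in J}x_l$ with $|J|=k$. More generally, $h$ is an *$s$-term $k$-DNF* if $\{h=1\}$ is a union of at most $s$ terms of length at most $k$.

## 3 Stable networks and their training

For $x\in\{-1,1\}^d$ put $\tilde x=(1,x/\sqrt{2d})$. Then, for all inputs $x$ and $x'$,
$$
\tfrac12\le\langle\tilde x,\tilde x'\rangle\le\tfrac32.\tag{4}
$$
Let $\phi(z)=\max(z,0)$. The NN of width $n$ is
$$
f(x)=c+\frac1n\sum_{j=1}^na_j\,\phi(z_j(x)),\qquad z_j(x)=\langle v_j,\tilde x\rangle,\qquad v_j=(b_j,w_j)\in\mathbb R\times\mathbb R^d.\tag{5}
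$$
A subscript $t\ge0$ denotes a value just before the example $(x_t,y_t)$ is processed. For a loss $\ell$ let $r_t=-y_t\,\ell'(y_tf_t(x_t))$. The training step is
$$
\begin{aligned}
c_{t+1}&=c_t+\eta r_t,\\
a_{j,t+1}&=a_{j,t}+\eta r_t\,\phi(z_{j,t}(x_t)),\\
v_{j,t+1}&=v_{j,t}+\eta r_t\,a_{j,t}\,\mathbf 1\{z_{j,t}(x_t)>0\}\,\tilde x_t .
\end{aligned}\tag{6}
$$
The factor $1/n$ in (5) is only a choice of units. Since $\phi$ is homogeneous, $f$ is the unnormalized network with parameters $c$, $a_j/\sqrt n$ and $v_j/\sqrt n$. In those parameters (6) is exactly SGD with step size $\eta$, and the Euclidean distance from the initialization is
$$
\operatorname{dist}(f,f_0)=\Big((c-c_0)^2+\frac1n\sum_{j=1}^n\big(|a_j-a_{j,0}|^2+\|v_j-v_{j,0}\|^2\big)\Big)^{1/2}.\tag{7}
$$

Unless stated otherwise, $\ell(z)=\max(1-z,0)$ is the hinge loss, so that $r_t=y_t\mathbf 1\{y_tf_t(x_t)<1\}$. We call step $t$ an *update* if $y_tf_t(x_t)<1$. Every mistake is an update, and the other steps leave the parameters unchanged.

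Let $S_{j,l}$ be iid copies of $S$, and let the $a_{j,0}$ be independent uniform signs. The *stable initialization* is
$$
c_0=0,\qquad \frac{(w_{j,0})_l}{\sqrt{2d}}=\frac{S_{j,l}}{2d^{1/\alpha}},\qquad b_{j,0}=1-\frac{\|w_{j,0}\|_1}{\sqrt{2d}}.\tag{8}
$$
Scaling stable weights by the fan-in to the power $-1/\alpha$ follows Neal (1996), Der and Lee (2006) and Favaro et al. (2020). With our choice of bias,
$$
z_{j,0}(x)=1-d^{-1/\alpha}\sum_{l=1}^d|S_{j,l}|\,\mathbf 1\{x_l\ne\operatorname{sign}S_{j,l}\}\le1.\tag{9}
$$
Section 4.5 gives a variant in which the biases do not depend on the weights.

Given a term $C$, a sign $y$ and $H\ge1$, we call unit $j$ an *$H$-gate for $(C,y)$* if
$$
a_{j,0}=y,\qquad z_{j,0}\ge\tfrac12\ \text{ on } C,\qquad z_{j,0}\le-H\ \text{ outside } C.
$$

## 4 Mistake bounds and width thresholds

Fix an integer $k\ge1$ and a width exponent $\omega>0$. The results depend on the sign of
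$$
\beta=\omega\Big(1-\frac{\alpha k}{2}\Big)-k,\tag{10}
$$
which is positive exactly when $\alpha k<2$ and $\omega>2k/(2-\alpha k)$.

In Sections 4.1–4.3 we use the initialization (8). We assume that $\beta>0$, that $n\ge d^\omega$, and that $d$ exceeds a constant depending only on $(\alpha,k,\omega)$. There is no upper limit on $n$. Put $\gamma=\min(p_\alpha,K_0)/2$ and
$$
H=d^{\omega/2},\qquad p=\tfrac12\gamma^{k+1}d^{\beta-\omega},\qquad\text{so that}\qquad pH^2=\tfrac12\gamma^{k+1}d^\beta.\tag{11}
$$
Let $\mathcal G$ be the event that, for every term $C$ of length at most $k$ and every sign $y$, at least $pn$ units are $H$-gates for $(C,y)$. This event depends only on the initialization. For a size parameter $s$ we write $\Lambda=s\log H=\frac12\omega s\log d$. For large $d$ we have $H\ge4$ and $\Lambda\ge1$.

### 4.1 Mistake bounds: juntas and decision trees

We show that $\Pr[\mathcal G]\ge1-\exp(-d^{\beta/2})$, and that the following holds on $\mathcal G$. Let $s\le d^{\beta/10}$ and $0<\eta\le(\beta/(20\omega s))^3$. Then, for every $h$ with an $(s,k)$-cover and every infinite sequence of inputs with labels $y_t=h(x_t)$,
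$$
\#\{t:\ y_tf_t(x_t)<1\}\ \le\ M:=\frac{3\,\omega s\log d}{2\eta}.\tag{12}
$$
At the largest permitted step size, $M=O(s^4\log d)$. For $k$-juntas this step size does not depend on $d$ or $n$, and $M=O(\log d)$.

*Proof of (12).* We compare the slow growth of a norm of the whole network with the fast growth of the gates. For $\xi\in(0,1]$ define
$$
\mathcal A_t=\frac1n\sum_ja_{j,t}^2,\qquad\mathcal U_t=\frac1n\sum_j\|v_{j,t}-v_{j,0}\|^2,\qquad V_t=1+c_t^2+\mathcal A_t+\xi^2\mathcal U_t,\tag{13}
$$
so that $V_0=2$. We use three lemmas, which are proved in SM A.

- **L1)** For every $H\ge1$, every term $C$ of length at most $k$ and every sign $y$, a unit is an $H$-gate for $(C,y)$ with probability at least $\gamma^{k+1}(dH^\alpha)^{-k}$.
- **L2)** If $\eta|r_t|\le\xi^3$, then $V_{t+1}\le(1+5\xi^4)V_t+2\eta\,r_tf_t(x_t)$.
- **L3)** Let $\eta\le1$, $H\ge4$ and $p>0$, and consider $m$ steps of (6) with $|r_t|=1$. Suppose that at least $pn$ units are $H$-gates for $(C,y)$, and that $r_t=y$ whenever $x_t\in C$. Suppose also that $V_t\le V^*$ for $t\le m$, where $16(\eta m)^2V^*\le pH^2$. Then at most $3\eta^{-1}\log H$ of the $m$ steps have $x_t\in C$.

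By L1 and (11), each unit is an $H$-gate for a given pair $(C,y)$ with probability at least $2p$. The units are independent, and there are at most $2(2d+1)^k$ pairs. Chernoff's bound gives
$$
1-\Pr[\mathcal G]\le2(2d+1)^ke^{-pn/4}\le2(2d+1)^k\exp(-\gamma^{k+1}d^\beta/8),
$$
which is at most $\exp(-d^{\beta/2})$ for large $d$.

Now work on $\mathcal G$, take $\xi=\eta^{1/3}$, and delete the steps that are not updates. Each remaining step has $r_t=y_t$ and $r_tf_t(x_t)<1$. By L2, during the first $m$ updates,
$$
V_t\le(2+2\eta m)\exp(5\eta^{4/3}m).\tag{14}
$$
Suppose that $m=\lfloor3\Lambda/\eta\rfloor+1$ updates occur. Since $\beta<\omega$ we have $\eta<1$, and so $\eta m\le4\Lambda$. The right side of (14) is then at most
$$
10\Lambda\,H^{20s\eta^{1/3}}\le10\Lambda\,d^{\beta/2}=:V^*.
$$
Hence $16(\eta m)^2V^*\le2560\,\Lambda^3d^{\beta/2}$. Since $s\le d^{\beta/10}$, this is at most $pH^2$ for large $d$.

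We may therefore apply L3 to each term $C$ of the cover, with $y$ equal to the value of $h$ on $C$. Every input lies in one of these terms, so $m\le3s\eta^{-1}\log H=3\Lambda/\eta$. This contradicts the choice of $m$. Thus there are at most $3\Lambda/\eta=M$ updates. ∎

Two standard conversions turn (12) into bounds on the sample size. Let the inputs be iid from any distribution, and condition on an initialization in $\mathcal G$.

For one pass over $T$ examples, the expected number of updates equals $\sum_{t<T}\mathbb E\Pr_x[h(x)f_t(x)<1]$. A uniformly chosen iterate therefore has expected error at most $M/T$, and $O(\log d/\varepsilon)$ examples suffice for $k$-juntas. No algorithm improves on this order, because the coordinate functions alone have VC dimension $\lfloor\log_2d\rfloor$ (see Ehrenfeucht et al., 1989).

Alternatively, cycle through a fixed sample of size $T>M$. After at most $M$ updates the training loss is zero. The final network is determined by one of at most $(M+1)T^M$ sequences of indices, and it has margin at least one on all the other examples. By the compression argument of Littlestone and Warmuth (1986), with probability at least $1-\delta$ its error is at most
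$$
\frac{M\log T+\log((M+1)/\delta)}{T-M}.
$$

### 4.2 Mistake bounds: DNF formulas

The negative region of a DNF need not contain any short term. We show that the output bias makes up for this. Let $s\le d^{\beta/10}$ and $\eta=(170\Lambda)^{-3}$. On $\mathcal G$, for every $s$-term $k$-DNF $h$ and every sequence with $y_t=h(x_t)$,
$$
\#\{t:\ y_tf_t(x_t)<1\}=O(\Lambda^4),\qquad\sum_t\ell(y_tf_t(x_t))=O(\Lambda^6),\qquad\sup_t\operatorname{dist}(f_t,f_0)=O(\Lambda^{3/2}),\tag{15}
$$
with absolute implied constants. For example, take $k=1$ and $\alpha$ small. Then disjunctions of $s$ literals are learned with $O((s\log d)^4)$ mistakes, at a width exponent arbitrarily close to one.

*Proof of (15).* Take $\xi=\eta^{1/3}$ and $m=\lceil16\Lambda/\eta\rceil$, so that $\eta m\le17\Lambda$. By (14), during the first $m$ updates $V_t\le36\Lambda e^{1/2}\le60\Lambda=:V^*$. For large $d$ we have $16(\eta m)^2V^*\le pH^2$.

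Suppose that $m$ updates occur, and delete the other steps. Apply L3 with $y=1$ to each term of the DNF. This shows that the number $m_+$ of updates with a positive label is at most $3\Lambda/\eta$. Hence
$$
c_m=\eta(2m_+-m)\le-10\Lambda,
$$
which contradicts $c_m^2\le V_m\le60\Lambda$.

So there are fewer than $m=O(\Lambda^4)$ updates, and $V_t\le60\Lambda$ at all times. It follows that $\operatorname{dist}(f_t,f_0)^2\le2V_t/\xi^2=O(\Lambda^3)$. By (4), (9) and the Cauchy–Schwarz inequality,
$$
|f_t(x)|\le|c_t|+\sqrt{\mathcal A_t}\,\big(1+\sqrt{3\,\mathcal U_t/2}\big)=O(\Lambda^2).
$$
The loss vanishes except at updates, so its sum is $O(\Lambda^6)$. ∎

### 4.3 Noisy labels

Let $h$ have an $(s,k)$-cover. Each input may depend on the past. Its label $h(x_t)$ is flipped with a known probability $\rho<1/2$, independently of the input and of the past. Let $\ell$ be the hinge loss or the logistic loss. We run (6) with the corrected loss of Natarajan et al. (2013),
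$$
\ell_\rho(z)=\frac{(1-\rho)\,\ell(z)-\rho\,\ell(-z)}{1-2\rho},
$$
which equals $\ell$ when $\rho=0$. Fix $s$, $\rho$ and $\varepsilon,\delta\in(0,1)$, and put
$$
L=\frac1{1-2\rho},\qquad K=45000\log\frac{16s}{\delta},\qquad T=\Big\lceil\frac{100KL^2\Lambda^2}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac1{L\sqrt{KT}}.
$$
We show that, if $d$ is also large in terms of $(s,\rho,\varepsilon,\delta)$, then for every initialization in $\mathcal G$,
$$
\Pr\Big[\#\{t<T:\ h(x_t)f_t(x_t)\le0\}\le\varepsilon T\Big]\ge1-\delta.\tag{16}
$$
In particular, noisy $k$-parities are learned from $O(\log^2d)$ examples. The new difficulty is that flipped labels push a gate in the wrong direction and could switch it off for good. The proof is in SM B.

### 4.4 Width thresholds

Let $x$ be uniform on the cube, and let $\mathcal R_J(f)=\mathbb E[\ell(\chi_J(x)f(x))]$ be the hinge risk on a parity. The zero function has risk one. When $\beta>0$, (15) shows that SGD reaches expected risk $o(1)$ on every $k$-parity. It uses polylogarithmically many examples and travels a polylogarithmic distance.

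We first show that this is impossible when $\beta<0$. Here we allow any $\alpha\in(0,2]$, arbitrary initial biases, and any $|a_{j,0}|\le1$. The initial input weights may be iid from any law such that, for a constant $K_1$,
$$
\Pr\big[|w|/\sqrt{2d}>t\,d^{-1/\alpha}\big]\le K_1t^{-\alpha}\qquad(t>0).
$$
This includes (8). With $\alpha=2$ it includes every fixed law with finite variance. Suppose that $\beta<0$ and $n\le d^\omega$, or that $\alpha k>2$ and $n$ is arbitrary. Then there is $\kappa>0$ such that, for each $J$ with $|J|=k$, with probability tending to one as $d\to\infty$,
$$
\inf\{\mathcal R_J(f):\ \operatorname{dist}(f,f_0)\le d^\kappa\}\ \ge\ 1-4d^{-\kappa}.\tag{17}
$$
On the same event, for large $d$, every such $f$ has $\Pr_x[\chi_J(x)f(x)<1]\ge2^{-k}$.

As $\alpha\to0$ the critical exponent $2k/(2-\alpha k)$ tends to $k$. We next show that no choice of initialization goes below $k$. Let $1\le R^2\le\sqrt d/8$, and consider any initialization with
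$$
\frac1n\sum_ja_{j,0}^2\le R^2,\qquad\frac1n\sum_j\mathbb E_x[\phi(z_{j,0}(x))^2]\le R^2.
$$
Then, with an absolute implied constant,
$$
\#\big\{J\ne\emptyset:\ \mathcal R_J(f)\le\tfrac12\text{ for some }f\text{ with }\operatorname{dist}(f,f_0)\le R\big\}=O\big(nR^6\log(2nR)\big).\tag{18}
$$
Hence, if $R=d^{o(1)}$, learning a constant fraction of the $k$-parities requires $n\ge d^{k-o(1)}$.

Both bounds are proved in SM C. They hold for any sample size and any training rule, but only inside the stated ball. For $T$ steps of (6) from (8), with the hinge loss and $\eta\le1$, let $V^*$ be the right side of (14) with $m=T$. Then $\mathcal U_t\le\frac32(\eta T)^2V^*$ by Minkowski's inequality. So SGD stays in the ball of (17) whenever $T=d^{o(1)}$ and $5\eta^{4/3}T\le\kappa\log d$. We make no claim about runs that leave the ball, or about the case $\beta=0$.

### 4.5 Two other initializations

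The proofs of L2 and L3 use only (4), $c_0=0$, $|a_{j,0}|=1$ and $z_{j,0}\le1$. Any initialization with these properties and with enough gates therefore gives a mistake bound.

*Independent parameters.* Let $e(x)\in\{0,1\}^{2d}$ be the one-hot encoding of $x$, and put $\tilde x=(1,e(x)/\sqrt{2d})$. This satisfies (4). Set all hidden biases to one, and let the $2d$ input weights of each unit be iid copies of $-\sqrt{2d}\,d^{-1/\alpha}|S|$. Then $z_{j,0}\le1$, and L1 holds with the same constant (SM A.1). Hence (12), (15) and (16) hold unchanged, now with all parameters initialized independently.

*Exact sparsity.* Put $H=d^k$. Let each unit choose $k$ coordinates uniformly at random and give them weights $\pm H\sqrt{2d}$ with uniform signs. Set its other input weights to zero and its bias to $1-kH$. For a term of length exactly $k$, the unit is an $H$-gate for $(C,y)$ with probability $\pi=2^{-k-1}\binom dk^{-1}$, and there are $1/\pi$ such pairs. Take
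$$
n\ge16\pi^{-1}\log(1/\pi)=O(d^k\log d).
$$
By Chernoff's bound, with probability at least $1-\pi$ every pair has at least $pn$ gates, where $p=\pi/2$. Then $pH^2\ge2^{-k-2}d^k$. With $s=2^k$ and $\eta=(40s)^{-3}$, the proof of (12) applies with $V^*=10\Lambda d^{k/2}$. For large $d$ it gives $O(16^kk\log d)$ updates on every $k$-junta.

This answers the question of Edelman et al. (2023) on the exact-sparsity regime, at the width they proposed and with no regularization. The difference from their scheme is that their nonzero weights equal one, while ours are signed and scaled.

## 5 Related work

Kivinen et al. (1997) separated additive from multiplicative updates on sparse targets. Ng (2004) proved a linear lower bound for all rotation invariant algorithms. It was developed for NNs by Li et al. (2021) and Warmuth et al. (2021), and extended to noisy targets by Warmuth et al. (2024) and Ghosh et al. (2026). The upper bounds in this line of work change the architecture, the regularizer or the update. In particular, Amid and Warmuth (2020) recover the guarantees of Winnow by gradient descent on a linear network with one edge per input. Our gates make a fully connected nonlinear network behave in a similar way.

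For sparse parities, Barak et al. (2022) use $d^{O(k)}$ examples and Kou et al. (2024) use $\widetilde O(d^{k-1})$ examples with sign SGD. Nearly linear sample sizes are known for $k=2$ (Telgarsky, 2023; Glasgow, 2024), and for mean-field Langevin dynamics at exponential computational cost (Suzuki et al., 2023). Cornacchia et al. (2026) learn juntas efficiently when the inputs follow a random walk. Vural and Erdogdu (2024) exploit sparse directions through an explicit pruning step.

The closest work is that of Edelman et al. (2023), and the view of width as a parallel search over sparse units is theirs. With $\sigma$ nonzero weights per unit and width $O((d/\sigma)^k)$, they learn $k$-parities on uniform inputs from $O((\sigma/k)^{k-1}d^2\log d)$ examples. Their step sizes and weight decay vary across layers and iterations. They remark in a footnote that truncating the gradients would remove the factor $d^2$. In comparison, (12) gives $O(\log d)$ with unmodified gradients, and it covers all juntas and all input sequences. They also prove a statistical query lower bound, which assumes adversarial gradient noise and requires width about $d^{k-1}$ when the other resources are small. Our bound (18) assumes limited movement instead and requires width $d^{k-o(1)}$. Its counting step is the Parseval argument of Blum et al. (1994).

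Brutzkus et al. (2018) gave a width-independent mistake bound for SGD on two-layer networks with linearly separable data. Like the analysis of the Perceptron, theirs compares a measure of progress with a norm, and so does ours. Chizat (2022) and Telgarsky (2023) use the fact that homogeneous units whose directions barely move are reweighted multiplicatively. Here the displacement of a unit may point in any direction, and only the activation region of a gate is held fixed. That stable weights let individual connections keep a visible effect at large fan-in was observed by Neal (1996).

## 6 Future applications

### 6.1 Tabular data

Rotation invariance has been proposed as one reason why fully connected networks do worse than tree ensembles on tabular data (Grinsztajn et al., 2022). By Section 4.5, on one-hot inputs a change of initialization alone gives a guarantee for shallow decision trees that is logarithmic in the number of columns. Our constants are large and we report no experiments, so the practical value of this observation remains to be tested.

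### 6.2 Threshold functions and agnostic learning

Lemma L3 relies on the target being constant on each term. Winnow also learns weighted majorities of terms, and it tolerates adversarial label errors. In those problems a useful gate can receive a long run of updates of the wrong sign, after which a ReLU unit may remain inactive. An activation that is smooth at the origin and vanishes at $-\infty$ might avoid this.

### 6.3 Deep networks

Hidden ReLU activations are nonnegative, like one-hot inputs, so heavy-tailed negative weights can form gates in any layer. This suggests replacing terms by small Boolean formulas. A proof would have to control gradients that pass backwards through heavy-tailed weights, which does not occur with one hidden layer.

## 7 Conclusions

We proved that plain SGD on a fully connected two-layer ReLU network can be attribute-efficient. From a stable initialization it learns juntas and decision trees of fixed depth with the optimal order $\log d$ of mistakes. It learns DNF formulas, and tolerates random label noise, with polylogarithmic bounds. For training that moves a distance $d^{o(1)}$, parities of order $k$ are learned above the width exponent $2k/(2-\alpha k)$ and are not learned below it.

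Two quantitative questions remain. The first is the dependence on $s$, which is quartic in (12) and linear for Winnow. The loss comes mainly from the rate $\eta^{4/3}$ in (14). The second is the exact trade-off for plain SGD at widths below $d^k$. By (18) the parameters must then travel a polynomial distance, so a different analysis is needed.

---

# Supplementary Material

## A Mistake bounds: the three lemmas

### A.1 Proof of L1)

We first prove (3). Choose $\theta>0$ with $4K_1\theta^{1-\alpha}/(1-\alpha)\le1/4$, and suppose that $d\ge2K_1\theta^{-\alpha}$. By (2),
$$
\Pr[|S|\le\theta d^{1/\alpha}]\ge1-K_1\theta^{-\alpha}/d\ge\tfrac12.
$$
So the event $F$ that $|S_l|\le\theta d^{1/\alpha}$ for all $l\le2d$ has probability at least $\exp(-4K_1\theta^{-\alpha})$. Integrating (2) gives $\mathbb E[|S|\mathbf 1\{|S|\le t\}]\le K_1t^{1-\alpha}/(1-\alpha)$. Therefore
$$
\mathbb E\Big[d^{-1/\alpha}\sum_{l=1}^{2d}|S_l|\ \Big|\ F\Big]\le4d^{1-1/\alpha}\,\frac{K_1(\theta d^{1/\alpha})^{1-\alpha}}{1-\alpha}\le\frac14.
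$$
By Markov's inequality, the probability in (3) is at least $\frac12\exp(-4K_1\theta^{-\alpha})$. For each of the finitely many smaller values of $d$ it is positive, because $S$ has a positive density. This proves (3).

Now let $C=\{x:\ x_l=\sigma_l\text{ for }l\in J\}$ with $|J|\le k$. By (9), unit $j$ is an $H$-gate for $(C,y)$ if the following independent events occur:

i) $a_{j,0}=y$;

ii) $d^{-1/\alpha}\sum_{l\notin J}|S_{j,l}|\le1/2$;

iii) $\sigma_lS_{j,l}\ge(H+1)d^{1/\alpha}$ for each $l\in J$.

Events i) and ii) together have probability at least $p_\alpha/2\ge\gamma$. By (2), each condition in iii) has probability at least $K_0(2H)^{-\alpha}/d\ge\gamma/(dH^\alpha)$. Since $\gamma/(dH^\alpha)\le1$, the product is at least $\gamma^{k+1}(dH^\alpha)^{-k}$.

For the one-hot variant of Section 4.5 we have $z_{j,0}(x)=1-d^{-1/\alpha}\sum_l|S_{j,l,x_l}|$, with one variable for each coordinate and each value. Replace iii) by $|S_{j,l,-\sigma_l}|\ge(H+1)d^{1/\alpha}$ for $l\in J$, and take the sum in ii) over all the remaining variables. There are at most $2d$ of them, so the same bound holds. ∎

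### A.2 Proof of L2)

Write $u_j=v_{j,t}-v_{j,0}$. By (4) and (9), $\phi(z_{j,t}(x))\le1+\sqrt{3/2}\,\|u_j\|$, and so $\phi(z_{j,t}(x))^2\le2+3\|u_j\|^2$. Squaring the first two lines of (6) and using (5),
$$
\begin{aligned}
c_{t+1}^2+\mathcal A_{t+1}-c_t^2-\mathcal A_t&=2\eta r_tf_t(x_t)+\eta^2r_t^2\Big(1+\frac1n\sum_j\phi(z_{j,t}(x_t))^2\Big)\\
&\le2\eta r_tf_t(x_t)+3\xi^6(1+\mathcal U_t)\\
&\le2\eta r_tf_t(x_t)+3\xi^4(1+\xi^2\mathcal U_t).
\end{aligned}
$$
The third line of (6) moves $u_j$ by at most $\sqrt{3/2}\,\xi^3|a_{j,t}|$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\xi^2(\mathcal U_{t+1}-\mathcal U_t)&\le\sqrt6\,\xi^4\sqrt{\mathcal A_t\cdot\xi^2\mathcal U_t}+\tfrac32\xi^8\mathcal A_t\\
&\le\tfrac54\xi^4(\mathcal A_t+\xi^2\mathcal U_t)+\tfrac32\xi^4\mathcal A_t.
\end{aligned}
$$
Adding the two bounds gives $V_{t+1}-V_t\le2\eta r_tf_t(x_t)+5\xi^4V_t$. ∎

### A.3 Proof of L3)

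Let $I_t=\mathbf 1\{x_t\in C\}$ and $N_t=\sum_{i<t}I_i$. For every unit define the nondecreasing sequence
$$
P_{j,t}=1+\eta\sum_{i<t}I_i\,|a_{j,i}|.
$$
By Minkowski's inequality,
$$
\Big(\frac1n\sum_j(P_{j,m}-1)^2\Big)^{1/2}\le\eta\sum_{i<m}\sqrt{\mathcal A_i}\le\eta m\sqrt{V^*}.
$$
At least $pn$ units are $H$-gates for $(C,y)$, so one of them satisfies
$$
P_{j,m}\le1+\eta m\sqrt{V^*/p}\le1+H/4\le H/2.
$$
Fix this gate, drop the index $j$, and put $A_t=y\,a_t$. We prove by induction on $t\le m$ that
$$
\min(A_t,P_t)\ge(1+\eta/2)^{N_t},\qquad z_t(x)=z_0(x)+\eta\sum_{i<t}I_iA_i\langle\tilde x_i,\tilde x\rangle\quad\text{for all }x.\tag{19}
$$
This holds at $t=0$, where $A_0=P_0=1$. Suppose that it holds up to some time $t<m$. Then $A_i=|a_i|$ for $i\le t$, and (4) gives
$$
z_t\ge\tfrac12+\tfrac12(P_t-1)=\tfrac12P_t\ \text{ on }C,\qquad z_t\le-H+\tfrac32P_t<0\ \text{ outside }C.
$$
If $x_t\notin C$, the unit is inactive and nothing in (19) changes. If $x_t\in C$, the unit is active and $r_t=y$. Then $v_{t+1}=v_t+\eta A_t\tilde x_t$, and
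$$
A_{t+1}=A_t+\eta z_t(x_t)\ge A_t+\tfrac\eta2P_t,\qquad P_{t+1}=P_t+\eta A_t.
$$
Thus (19) holds at time $t+1$.

At $t=m$ we obtain $(1+\eta/2)^{N_m}\le P_m\le H$. Since $\log(1+\eta/2)\ge\eta/3$ for $\eta\le1$, it follows that $N_m\le3\eta^{-1}\log H$. ∎

## B Noisy labels

We prove (16). Fix an initialization in $\mathcal G$, and let $\mathcal F_t$ be generated by the past together with $x_t$. Put $g=-\ell'$, so that $g(z)=\mathbf 1\{z<1\}$ or $g(z)=1/(1+e^z)$. In both cases $0\le g\le1$ and $zg(z)\le1$, and $g(z)\ge1/2$ for $z\le0$. The corrected loss gives
$$
r_t=L\,y_t\big[(1-\rho)\,g(y_tf_t(x_t))+\rho\,g(-y_tf_t(x_t))\big],\qquad|r_t|\le L.
$$
Averaging over the two values of $y_t$ shows that
$$
h(x_t)\,r_t=g_t+\zeta_t,\qquad g_t=g\big(h(x_t)f_t(x_t)\big),\qquad\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad|\zeta_t|\le2L.\tag{20}
$$

### B.1 The norm of the network

Take $\xi=(\eta L)^{1/3}\le1$. By L2 and (20), $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+5\xi^4)V_t+2\eta$. Hence
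$$
(1+5\xi^4)^{-t}V_t+2\eta(T-t),\qquad0\le t\le T,
$$
is a nonnegative supermartingale. Also $\xi^4T\le T^{1/3}$. By the maximal inequality, with probability at least $1-\delta/2$,
$$
\max_{t\le T}V_t\le V^*:=\frac2\delta\,(2+2\eta T)\exp(5T^{1/3}).\tag{21}
$$
Since $T=O(\log^2d)$, we have $V^*=d^{o(1)}$.

### B.2 A single gate

Fix a term $C$ of the cover, let $y$ be the value of $h$ on $C$, and fix an $H$-gate $j$ for $(C,y)$. Drop the index $j$. With $A_t=y\,a_t$ and $I_t=\mathbf 1\{x_t\in C\}$, define the nondecreasing sequences
$$
P_t=1+\eta\sum_{i<t}g_iI_i|A_i|,\qquad Q_t=1+\eta\sum_{i<t}g_iI_i\,\phi(z_i(x_i)).
$$
Let $[\,\cdot\,]$ denote clipping to $[-6,6]$, and define the martingales
$$
X_t=\eta\sum_{i<t}\zeta_iI_i\Big[\frac{\phi(z_i(x_i))}{Q_i}\Big],\qquad Y_t=\eta\sum_{i<t}\zeta_iI_i\Big[\frac{A_i}{P_i}\Big]\tilde x_i.
$$
Their increments have norm at most $15\eta L$. We use Theorem 3.5 of Pinelis (1994): if a martingale in a Hilbert space starts at zero and has $T$ increments of norm at most $b$, then its maximal norm exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(2Tb^2))$. Let $E_j$ be the event that $|X_t|\le1/10$ and $\|Y_t\|\le1/10$ for all $t\le T$. Since $\eta^2L^2T=1/K$,
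$$
1-\Pr[E_j]\le4\exp(-K/45000)=\frac{\delta}{4s}.\tag{22}
$$

Suppose that $E_j$ occurs and that $P_T\le H/2$. We claim that, for every $t\le T$:

i) $Q_t/2\le A_t\le3Q_t/2$;

ii) $P_t/4\le z_t\le2P_t$ on $C$, and $z_t\le0$ outside $C$;

iii) $Q_t\le2P_t$ and $P_t\le3Q_t$.

These hold at $t=0$. Assume them at all times $i<t$. Then the unit was active exactly at the steps with $x_i\in C$, and the clipping had no effect at those steps. By (6) and (20),
$$
A_t=Q_t+\sum_{i<t}Q_i(X_{i+1}-X_i),\qquad v_t-v_0=\eta\sum_{i<t}g_iI_iA_i\tilde x_i+\sum_{i<t}P_i(Y_{i+1}-Y_i).
$$
Because $Q$ and $P$ are nondecreasing, summation by parts bounds the two noise sums in norm by $Q_t/5$ and $P_t/5$. This gives i). Since $\|\tilde x\|/5\le1/4$, it also gives, by (4),
$$
\tfrac12(P_t-1)-\tfrac14P_t\ \le\ z_t(x)-z_0(x)\ \le\ \tfrac32(P_t-1)+\tfrac14P_t.
$$
Now $\frac12\le z_0\le1$ on $C$, and $z_0\le-H\le-2P_t$ outside $C$. This gives ii).

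For iii), put $e=\eta g_{t-1}I_{t-1}\in[0,1]$. By i) and ii) at time $t-1$,
$$
\begin{aligned}
2P_t-Q_t&\ge(1-e)(2P_{t-1}-Q_{t-1})\ge0,\\
3Q_t-P_t&\ge(1-e/2)(3Q_{t-1}-P_{t-1})+eP_{t-1}/4\ge0.
\end{aligned}
$$
This proves the claim.

By i) and ii), step $t$ multiplies $\min(P,Q)$ by at least $1+\eta g_tI_t/4\ge\exp(\eta g_tI_t/5)$. Therefore, on the event $E_j\cap\{P_T\le H/2\}$,
$$
\eta\sum_{t<T}g_tI_t\le5\log H.\tag{23}
$$

### B.3 Combining the estimates

By (22) and Markov's inequality, the probability that $E_j$ fails for more than half of the gates of a given term is at most $\delta/(2s)$. So, with probability at least $1-\delta$, the bound (21) holds and every term of the cover has at least $pn/2$ gates for which $E_j$ occurs.

As in SM A.3, Minkowski's inequality shows that for each term one of these gates has
$$
P_T\le1+\eta T\sqrt{2V^*/p}.
$$
By (11), and since $T$ and $V^*$ are $d^{o(1)}$, the right side is at most $H/2$ for large $d$. Hence (23) holds for every term of the cover, and $\sum_{t<T}g_t\le5\Lambda/\eta$. A step with $h(x_t)f_t(x_t)\le0$ has $g_t\ge1/2$. The number of such steps is therefore at most
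$$
10\Lambda/\eta=10\Lambda L\sqrt{KT}\le\varepsilon T.\qquad∎
$$

## C Width thresholds

For a function $\psi$ on the cube, write $\widehat\psi(J)=\mathbb E[\chi_J(x)\psi(x)]$ and $\|\psi\|_2^2=\mathbb E[\psi(x)^2]$, with $x$ uniform. Since $\ell(z)\ge1-z$, we have $\mathcal R_J(f)\ge1-\widehat f(J)$.

### C.1 Proof of (17)

Let $l\in J$. Flipping $x_l$ changes the sign of $\chi_J(x)$ and changes $\phi(z_j(x))$ by at most $2|(w_j)_l|/\sqrt{2d}$. Hence $|\widehat{\phi(z_j)}(J)|\le|(w_j)_l|/\sqrt{2d}$. Put
$$
\mu_j=\min_{l\in J}\frac{|(w_{j,0})_l|}{\sqrt{2d}},\qquad\mu=\Big(\frac1n\sum_j\mu_j^2\Big)^{1/2}.
$$
For each unit we use the coordinate that attains this minimum. By the Cauchy–Schwarz inequality, every $f$ with $\operatorname{dist}(f,f_0)\le R$ satisfies
$$
|\widehat f(J)|\le\frac1n\sum_j|a_j|\Big(\mu_j+\frac{\|w_j-w_{j,0}\|}{\sqrt{2d}}\Big)\le(1+R)\Big(\mu+\frac R{\sqrt{2d}}\Big).\tag{24}
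$$

By independence, $\Pr[d^{1/\alpha}\mu_j>t]\le K_1^kt^{-\alpha k}$. So $\mathbb E[\mu_j^q]=O(d^{-q/\alpha})$ for every $0<q<\alpha k$. If also $q\le2$, subadditivity of $u\mapsto u^{q/2}$ gives
$$
\mathbb E[\mu^q]\le n^{-q/2}\sum_j\mathbb E[\mu_j^q]=O\big(n^{1-q/2}d^{-q/\alpha}\big).
$$
If $\alpha k>2$, take $q=2$. The bound is then $O(d^{-2/\alpha})$ at every width. If $\alpha k\le2$ and $n\le d^\omega$, the exponent of $d$ is at most $\omega(1-q/2)-q/\alpha$, which tends to $\beta<0$ as $q\uparrow\alpha k$. In both cases there are $q,\nu>0$ with $\mathbb E[\mu^q]=O(d^{-\nu})$.

Let $\kappa=\min(\nu/(4q),1/8)$. By Markov's inequality, $\mu\le d^{-2\kappa}$ with probability $1-O(d^{-\nu/2})$. On this event, (24) with $R=d^\kappa$ gives
$$
|\widehat f(J)|\le2d^\kappa\big(d^{-2\kappa}+d^{\kappa-1/2}\big)\le4d^{-\kappa}.
$$
This proves (17).

The flipping argument, and hence (24), remains valid when the coordinates outside $J$ are held fixed. If $4d^{-\kappa}<1$, each of the resulting subcubes of $2^k$ points therefore contains a point with $\chi_J(x)f(x)<1$. Thus $\Pr_x[\chi_J(x)f(x)<1]\ge2^{-k}$. ∎

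### C.2 Proof of (18)

Put $\psi_{j,\tau}=\phi(z_{j,0}+\tau)$ and $\lambda_j=1+\|\phi(z_{j,0})\|_2$. Then
$$
\|\psi_{j,\tau}\|_2\le\lambda_j+|\tau|,\qquad\|\psi_{j,\tau}-\psi_{j,\tau'}\|_2\le|\tau-\tau'|.
$$
Suppose that $J\ne\emptyset$, $\operatorname{dist}(f,f_0)\le R$ and $\mathcal R_J(f)\le1/2$, so that $\widehat f(J)\ge1/2$. Let $\tau_j=b_j-b_{j,0}$. The quadratic means over $j$ of $a_j$, $\lambda_j$ and $\tau_j$ are at most $2R$, $2R$ and $R$, respectively. In particular $|\tau_j|\le R\sqrt n$.

The coordinates of $x$ are orthonormal, so $\|\phi(z_j)-\psi_{j,\tau_j}\|_2\le\|w_j-w_{j,0}\|/\sqrt{2d}$. Replacing each $\phi(z_j)$ by $\psi_{j,\tau_j}$ therefore changes $\widehat f(J)$ by at most $2R^2/\sqrt{2d}\le1/4$. Hence
$$
\frac1n\sum_j|a_j|\,|\widehat{\psi_{j,\tau_j}}(J)|\ge\frac14,\qquad\text{while}\qquad\frac1n\sum_j|a_j|(\lambda_j+|\tau_j|)\le6R^2.
$$
With $\epsilon=1/(48R^2)$, it follows that some unit $j$ has $|\widehat{\psi_{j,\tau_j}}(J)|\ge2\epsilon(\lambda_j+|\tau_j|)$.

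Let $\mathcal T$ be the set of numbers $\pm((1+\epsilon)^i-1)$, for integers $i\ge0$, that have absolute value at most $R\sqrt n$. It has $O(R^2\log(2nR))$ elements. Choose $\tau\in\mathcal T$ with $|\tau|\le|\tau_j|$ and $|\tau-\tau_j|\le\epsilon(1+|\tau_j|)$. Since $\lambda_j\ge1$,
$$
|\widehat{\psi_{j,\tau}}(J)|\ge\epsilon(\lambda_j+|\tau_j|)\ge\epsilon(\lambda_j+|\tau|).
$$
The functions $\psi_{j,\tau}$ depend only on the initialization, and $\|\psi_{j,\tau}\|_2\le\lambda_j+|\tau|$. By Parseval's identity, each pair $(j,\tau)$ satisfies $|\widehat{\psi_{j,\tau}}(J)|\ge\epsilon(\lambda_j+|\tau|)$ for at most $\epsilon^{-2}$ sets $J$. The number of possible sets is therefore at most
$$
n\,|\mathcal T|\,\epsilon^{-2}=O\big(nR^6\log(2nR)\big).\qquad∎
$$
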